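# A short convergence proof for branch and bound with the Reformulation-Perspectification Technique

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the convergence theorem of Bertsimas, de Moor, den Hertog, Koukouvinos and Zhen for RPT-BB with periodic bisection. This spatial branch and bound method treats objectives and constraints that are sums of linear times convex functions, over a compact convex set. Our proof rests on one inequality: the lifting error along the normal of a linear constraint is at most the slack of that constraint times the diameter of the node. Lower semicontinuity does the rest, so the original Lipschitz assumptions are not needed. We use one condition on how the feasible set is written. The original argument needs it too, and it holds once variable bounds are listed among the linear constraints. The condition can be dropped if the relaxation is semidefinite and the bisection period is at least two. In the other settings, we show that the theorem is false without it.

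*Key words:* perspective function, nonconvex optimization, branch and bound, eigenvector branching.

## 1. Introduction

We revisit the convergence of RPT-BB, the global optimization method of Bertsimas et al. (2023). The method replaces $xx^\top$ by a matrix variable $X$, multiplies constraints pairwise, and convexifies the products by perspective functions. It branches along an eigenvector of $X-xx^\top$, as in Anstreicher (2024), and periodically bisects a coordinate range, which the authors call Adaptation A. Their Theorem 3 states that the method converges to a global optimal solution if the convex factors and their recession functions are Lipschitz continuous.

Their proof encloses each node in a small box. A separate theorem, based on linear optimization duality, is invoked to show that the products of the box constraints are implied by the relaxation. These products bound the entries of $X-xx^\top$. Lipschitz estimates then bound the error in each perspective function, with a separate case for a vanishing linear factor. We replace the box, the duality theorem and the entrywise bounds by one application of subadditivity. We replace the Lipschitz estimates and the case distinction by lower semicontinuity.

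Several ingredients are classical. The combination of shrinking nodes, asymptotically exact bounds and best-bound selection is the standard scheme of Horst and Tuy (1996). That product constraints place rescaled columns of the lifted matrix in the feasible set underlies the work of Lovász and Schrijver (1991) and Stubbs and Mehrotra (1999). Bertsimas et al. (2023, Lemma 3) use this fact to generate upper bounds, whereas we use it to bound the lifting error. Exactness of the lifting at an active variable bound goes back to Sherali and Tuncbilek (1992). Barros-González et al. (2026) discuss a different oversight concerning implied products in that earlier work.

The numbering and comparisons below refer to the version of Bertsimas et al. (2023) titled *A novel algorithm for a broad class of nonconvex optimization problems*. A later revision modifies the eigenvector rule for indefinite $X-xx^\top$. We have seen only its abstract, and claim no priority over it.

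Our contributions, all under the standing Assumptions 1 and 2 of Bertsimas et al. (2023), are the following:

1. We prove convergence with Adaptation A, without Lipschitz assumptions, when the normals of the linear constraints span the gradients of the linear factors (Theorem 1). This can always be arranged by listing variable bounds.
2. With the semidefinite constraint and a bisection period of at least two, we remove the spanning condition. With that constraint, the lower bounds converge even without Adaptation A (Theorem 2).
3. We show that in the other settings of Adaptation A the theorem fails without the spanning condition, even for quadratic functions (Examples 1 and 2).

Sections 2 and 3 describe the problem and the method. Section 4 contains the proof, Section 5 examines the spanning condition, and Section 6 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_j$ for the $j$-th unit vector, and $\mathcal K_0=\mathcal K\cup\{0\}$. We set $0\cdot\infty=0$. The *perspective* of a proper, closed and convex function $g$ with conjugate $g^*$ is

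$$\hat g(v,\mu)=\sup_{w\in\operatorname{dom}(g^*)}\{w^\top v-\mu g^*(w)\}.$$

For $\mu>0$ this equals $\mu g(v/\mu)$, because $g^*$ is proper and $g^{**}=g$ (Rockafellar, 1970, Theorem 12.2). For $\mu=0$ it is the support function of $\operatorname{dom}(g^*)$, as in Bertsimas et al. (2023). For affine $g$ it is the linear homogenization of $g$, for all $\mu\in\mathbb R$. As a supremum of linear functions, $\hat g$ is subadditive, lower semicontinuous and never $-\infty$. Moreover,

$$\hat g(\mu x,\mu)=\mu g(x)\qquad\text{if }\mu\ge0\text{ or }g\text{ is affine.}\tag{1}$$

## 2. Problem formulation

The convergence theorem concerns the problem

$$v^*=\inf\{f_0(x)\mid f_k(x)\le0,\ k\in\mathcal K,\ x\in\mathcal X\},\tag{2}$$

where

$$f_k(x)=c_{0k}(x)+\sum_{i\in\mathcal I_k}r_{ik}(x)\,c_{ik}(x),\qquad r_{ik}(x)=q_{ik}-d_{ik}^\top x.$$

The index sets are finite, and the functions $c_{0k}$ and $c_{ik}$ are proper, closed and convex. The set $\mathcal X\subseteq\mathbb R^n$ is given by finitely many constraints $g(x)\le0$, with $g$ proper, closed and convex. Some of these are listed as *linear constraints* $a^\top x\le\beta$, and we call $a$ the *normal*. A linear equality counts as two linear constraints.

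**Assumption 1.** *$\mathcal X$ is compact and not empty.*

**Assumption 2.** *In each product, $c_{ik}$ is affine or $r_{ik}\ge0$ on $\mathcal X$.*

## 3. The RPT-BB approach

### 3.1. The relaxation at a node

The constraints of a node $N$ are those of $\mathcal X$ together with the linear cuts made on the way from the root. They define the region $\mathcal X_N$. Put

$$\varphi_{ik}(x,X)=\hat c_{ik}\big(q_{ik}x-Xd_{ik},\,r_{ik}(x)\big).$$

The lower bound $\mathrm{Lb}(N)$ is the optimal value of

$$
\begin{aligned}
\min_{x,\tau,X,V}\quad&\tau_0+\textstyle\sum_i\varphi_{i0}(x,X)\\
\text{s.t.}\quad&\tau_k+\textstyle\sum_i\varphi_{ik}(x,X)\le0,&&k\in\mathcal K,\\
&c_{0k}(x)\le\tau_k,\quad \hat c_{0k}(\beta x-Xa,\,\beta-a^\top x)\le\beta\tau_k-(Va)_k,&&k\in\mathcal K_0,\\
&g(x)\le0,\quad \hat g(\beta x-Xa,\,\beta-a^\top x)\le0,\\
&X=X^\top,\quad X_{jj}\ge0,&&j=1,\dots,n.
\end{aligned}\tag{3}
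$$

Here $g$ runs over all constraints of $N$, and $(a,\beta)$ over its linear constraints. This is relaxation (8) of Bertsimas et al. (2023). There, the products involving an equality $a^\top x=\beta$ are written as $Xa=\beta x$ and $Va=\beta\tau$, which imply the ones above.

Optionally, one adds the linear matrix inequality (LMI) $X\succeq xx^\top$, or its extension to $(x,\tau)$. Our theorems also allow further valid constraints, provided that children inherit them.

By (1), a feasible point $x\in\mathcal X_N$ of (2) with finite objective lifts to a feasible point of (3) with the same value: take $X=xx^\top$, $\tau_k=c_{0k}(x)$ and $V=\tau x^\top$. Hence $\mathrm{Lb}(N)\le f_0(x)$. As in the original algorithm, each feasible relaxation is taken to return an optimal solution.

### 3.2. Spatial branch and bound

Fix a tolerance $\delta\ge0$ and a period $p\ge1$. Initially the root, of depth $0$, is the only active node. At iteration $t$, let $\mathrm{Lb}_t$ be the smallest lower bound of an active node, or $+\infty$ if there is none. Let $\mathrm{Ub}_t$ be the best objective value found at a feasible point of (2), or $+\infty$ if there is none.

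The method stops if $\mathrm{Lb}_t\ge\mathrm{Ub}_t-\delta$. Otherwise it selects an active node $N_t$ attaining $\mathrm{Lb}_t$. We denote its relaxed solution by $(x_t,X_t)$ and put $S_t=X_t-x_tx_t^\top$. The node is replaced by two children, using one of two cuts.

- **Adaptation A.** If the depth of $N_t$ is a positive multiple of $p$, bisect a largest coordinate range of $\mathcal X_{N_t}$.
- **Eigenvector cut.** Otherwise, split along $u^\top x=u^\top x_t$, where $u$ is a unit eigenvector for the largest eigenvalue of $S_t$.

The relaxations of the children are solved, and the upper bound is updated from candidate points, which include each relaxed solution $x$ that is feasible for (2). A child is discarded if its lower bound is at least the upper bound.

This is Algorithm 2 with Adaptation A of Bertsimas et al. (2023), with evident slips corrected. The bounds are global rather than taken from the latest split, the range is $x_j^{\max}-x_j^{\min}$ rather than the printed sum, and all positive multiples of $p$ are used.

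Children inherit all constraints, so $\mathrm{Lb}_t$ is nondecreasing. Every feasible point lies in an active or a discarded node, so $v^*\ge\min\{\mathrm{Lb}_t,\mathrm{Ub}_t\}$. Thus $\mathrm{Ub}_t\le v^*+\delta$ if the method stops, and $\mathrm{Lb}_t\le v^*$ if it continues. Only infinite runs remain to be analyzed.

## 4. Convergence analysis

We first state the spanning condition.

**Assumption 3.** *There is a depth $j_0$ such that, at every node of that depth, each $d_{ik}$ is a linear combination of the normals of the linear constraints.*

This holds with $j_0=0$ if each variable has a listed upper or lower bound, as with $x\ge0$. By Assumption 1, such bounds can be listed for every problem (2) without changing it. The assumption also holds if the ranges computed in Adaptation A are recorded as constraints.

The original proof needs at least this much, since it bounds $X-xx^\top$ by product constraints alone. If $z\ne0$ is orthogonal to all normals, then replacing $X$ by $X+\lambda zz^\top$ leaves every product constraint unchanged, so no such bound can follow.

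**Lemma 1.** *Let $(x,X)$ be part of a feasible solution of (3) at node $N$, and let $S=X-xx^\top$. For each linear constraint $(a,\beta)$ of $N$,*

$$\|Sa\|\le(\beta-a^\top x)\operatorname{diam}(\mathcal X_N).$$

*Proof.* Let $\sigma=\beta-a^\top x\ge0$, take $\mu>\sigma$, and put $y=x-Sa/\mu$. Then

$$(\mu y,\mu)=(\beta x-Xa,\,\sigma)+(\mu-\sigma)(x,1).$$

For each constraint $g$ of $N$, subadditivity, (1) and (3) give

$$\mu g(y)\le\hat g(\beta x-Xa,\sigma)+(\mu-\sigma)g(x)\le0.$$

So both $x$ and $y$ lie in $\mathcal X_N$, and $\|Sa\|=\mu\|x-y\|\le\mu\operatorname{diam}(\mathcal X_N)$. Let $\mu\downarrow\sigma$. □

**Theorem 1.** *Suppose that Assumptions 1–3 hold, and run RPT-BB with Adaptation A, for any $p\ge1$, with or without the LMI. Either the method stops with $\mathrm{Ub}_t\le v^*+\delta$, or $\mathrm{Lb}_t\to v^*$ and every accumulation point of the bounded sequence $(x_t)$ is a global optimal solution of (2).*

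*Proof.* Suppose that the run is infinite.

*Step 1) The nodes shrink.* The sum of the $n$ coordinate ranges of a region bounds its diameter. No cut increases this sum, and each bisection reduces it by at least the fraction $1/(2n)$. The depth of $N_t$ tends to infinity, because each depth has finitely many nodes. Hence $\operatorname{diam}(\mathcal X_{N_t})\to0$.

*Step 2) The lifting error vanishes.* Let $\bar x\in\mathcal X$ be an accumulation point of $(x_t)$. Pass to a subsequence along which $x_t\to\bar x$ and all $N_t$ descend from one node of depth $j_0$. The slack of each linear constraint of that node is bounded on $\mathcal X$, so Lemma 1 gives $S_ta\to0$ for its normal $a$. By Assumption 3, $S_td_{ik}\to0$ for all $i$ and $k$.

*Step 3) The limit is optimal.* Since $x_t\to\bar x$ and $S_td_{ik}\to0$,

$$q_{ik}x_t-X_td_{ik}=r_{ik}(x_t)x_t-S_td_{ik}\ \longrightarrow\ r_{ik}(\bar x)\bar x.$$

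Lower semicontinuity of $\hat c_{ik}$, (1) and Assumption 2 therefore give

$$\liminf\varphi_{ik}(x_t,X_t)\ge r_{ik}(\bar x)c_{ik}(\bar x)>-\infty.\tag{4}$$

Also $\liminf c_{0k}(x_t)\ge c_{0k}(\bar x)>-\infty$. Adding these inequalities and using (3), we get

$$f_k(\bar x)\le0\quad(k\in\mathcal K),\qquad f_0(\bar x)\le\lim\mathrm{Lb}_t\le v^*.$$

Thus $\bar x$ is feasible, and $f_0(\bar x)=\lim\mathrm{Lb}_t=v^*$. □

With nonconvex constraints, all candidate points may be infeasible, so we make no claim about the upper bounds. Without such constraints, the gap closes.

**Corollary 1.** *In Theorem 1, suppose that $\mathcal K=\emptyset$ and that the factors $c_{i0}$ in the products of the objective are finite and continuous on $\mathcal X$. Then $\mathrm{Ub}_t-\mathrm{Lb}_t\to0$ in every infinite run. In particular, the method stops if $\delta>0$.*

*Proof.* Each $x_t$ is feasible, so

$$0<\mathrm{Ub}_t-\mathrm{Lb}_t\le\sum_i\big[r_{i0}(x_t)c_{i0}(x_t)-\varphi_{i0}(x_t,X_t)\big].$$

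Along the subsequence of Step 2, continuity and (4) show that the right-hand side has upper limit at most zero. The gap is nonincreasing, so it tends to zero. □

**Remark 1.** Bertsimas et al. (2023) motivate their Lipschitz assumption by the function $xe^{X/x}$, which jumps to $+\infty$ at $x=0$, $X>0$. Such upward jumps are harmless, because only the one-sided inequality (4) is needed.

## 5. The role of the spanning condition

### 5.1. Convergence with the LMI

With the LMI we have $S_t\succeq0$, so the eigenvector $u$ satisfies $\|S_tu\|=\|S_t\|$. The cuts then supply the normals that Lemma 1 needs. The following proof compares successive cuts along a convergent subsequence, as in Kelley (1960).

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that the LMI is included. Consider an infinite run, either with Adaptation A and $p\ge2$, or with eigenvector cuts only.*

*(i) We have $\mathrm{Lb}_t\to v^*$. On each infinite branch, every accumulation point of the relaxed solutions at nodes split by eigenvector cuts is a global optimal solution.*

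*(ii) With Adaptation A and $p\ge2$, every accumulation point of $(x_t)$ is a global optimal solution.*

*Proof.* (i) By König's lemma, an infinite binary tree has an infinite branch. Each such branch contains infinitely many eigenvector cuts. Orient each eigenvector $u_t$ so that the branch continues in $u_t^\top x\le u_t^\top x_t$.

Given an accumulation point $\bar x$ as in the statement, take a subsequence of these nodes along which $x_t\to\bar x$ and $u_t$ converges. For consecutive members $s<t$, the cut made at $N_s$ is a linear constraint of $N_t$. Lemma 1 yields

$$\|S_t\|=\|S_tu_t\|\le\|S_tu_s\|+\|S_t\|\,\|u_t-u_s\|\le\operatorname{diam}(\mathcal X)\,\|x_s-x_t\|+\|S_t\|\,\|u_t-u_s\|.$$

Both $\|x_s-x_t\|$ and $\|u_t-u_s\|$ tend to zero. Hence $S_t\to0$ along the subsequence, and Step 3 applies.

(ii) Let $\bar x$ be an accumulation point of $(x_t)$. At each depth, the regions of the selected nodes form a finite family of closed sets that covers all but finitely many $x_t$. One of them therefore contains $\bar x$. By König's lemma, some infinite branch has $\bar x$ in all its regions. By Step 1, the relaxed solutions on this branch converge to $\bar x$, so (i) applies. □

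### 5.2. Two counterexamples

Both examples use relaxation (3) and satisfy Assumptions 1 and 2. All their factors are affine, so the Lipschitz assumptions hold as well.

We use one observation. Suppose that $x\in\mathcal X_N$, $\tau_k=c_{0k}(x)$, $V=\tau x^\top$, and $(X-xx^\top)a=0$ for all normals $a$ of $N$. Then, by (1), all product constraints in (3) hold.

**Example 1 (No LMI, any $p$).** Minimize $x_1$ subject to $x_2^2-x_1^2-1\le0$ over

$$\mathcal X=\{x\in\mathbb R^2\mid 0\le x_1\le8,\ |x_2-2|-x_1/4\le0\}.$$

The squares are treated as products, and the last constraint is treated as a nonlinear convex constraint. The optimal value is $4/3$, attained at $(4/3,5/3)$.

Call a node *bad* if all its normals are $\pm e_1$ and its region is $\mathcal X\cap\{x_1\le\gamma\}$ for some $\gamma\in(0,8]$. The root is bad. All lower bounds are nonnegative, and a bad node has lower bound $0$, attained by $x=(0,2)$ and $X=0$.

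Any relaxed solution of value $0$ has $x=(0,2)$. Lemma 1, applied to $-x_1\le0$, gives $Se_1=0$. Hence $X_{11}=0$, $X_{22}\le1$, and $S=\operatorname{diag}(0,S_{22})$ with $S_{22}\le-3$. The eigenvector cut at a bad node is therefore $x_1=0$, and the child $x_1\ge0$ is bad. Adaptation A compares the ranges $\gamma$ and $\gamma/2$ and bisects $x_1$, which also leaves a bad child.

So a bad node is always active. For $\delta<4/3$ the method never stops, $\mathrm{Lb}_t=0$, and every $x_t$ is the infeasible point $(0,2)$. □

**Example 2 (LMI, $p=1$).** Add a variable $x_3$ and the convex constraint $|x_3-2|-x_1/4\le0$ to $\mathcal X$. Minimize $x_1$ subject to $13-x_2^2-x_3^2\le0$. The feasible set is compact and nonempty. The only point of $\mathcal X$ with $x_1=0$ is the infeasible point $x^\circ=(0,2,2)$, so $v^*>0$.

A node containing $x^\circ$ has lower bound $0$ whenever a unit vector $z$ is orthogonal to all its normals: take $x=x^\circ$ and $X=x^\circ x^{\circ\top}+5zz^\top$. This applies to the root. Its relaxed solution has $Se_1=0$ and $\operatorname{Tr}(S)\ge5$, so the root cut passes through $x^\circ$ with a normal $u\perp e_1$.

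On a branch containing $x^\circ$, all later cuts bisect $x_1$, whose range is at least twice each other range. A unit vector $z$ orthogonal to $e_1$ and $u$ thus works on the whole branch. For $\delta<v^*$ the method never stops, $\mathrm{Lb}_t=0$, and $x_t=x^\circ$ for all $t$. □

## 6. Discussion and conclusion

The convergence of RPT-BB follows from two properties of the perspective function. Subadditivity bounds the lifting error, and lower semicontinuity carries feasibility and optimality to the limit.

With the LMI and $p\ge2$, Theorem 2 proves the theorem of Bertsimas et al. (2023) with no added assumption. In the other settings, Examples 1 and 2 show that its literal statement is false. Theorem 1 proves it in all settings and for every problem in the class, once variable bounds are listed. Neither theorem requires Lipschitz continuity.
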